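# A rectangle-packing proof of the comparison of formulations for the capacitated dispersion problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Landete, Peiró, and Yaman compared the LP relaxations of three formulations for the capacitated dispersion problem. When the formulations use the same lower and upper bounds, chosen among the distance values, the Kuby and edge relaxations agree in the natural variables, and the telescopic relaxation is at least as strong. The same holds after each receives its node inequalities. We give a short, self-contained proof of this result. A telescopic solution is drawn as a staircase, and every Kuby constraint on the objective follows because some disjoint rectangles fit inside it. One further observation gives the exact projections of these relaxations and separates the two associated families of mixing inequalities in linear time after sorting.

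**KEYWORDS**

dispersion problem, extended formulation, LP relaxation, mixing inequalities, projection

## 1 | INTRODUCTION

In a dispersion problem, one chooses sites that lie far apart, for instance to limit the reach of an accident or the competition between outlets. The capacitated dispersion problem (CDP), introduced in [11], has a set $V=\{1,\dots,n\}$ of nodes with capacities $c_i$, distances $d_{ij}$, and a demand $B$. The chosen nodes must have total capacity at least $B$. The smallest distance between two of them, their *dispersion*, is to be maximized.

Three modeling approaches are relevant here. A big-$M$ model with node variables was given in [7] for the version with a prescribed number of sites. Edge variables were used for the CDP in [10]. Writing the objective as a telescopic sum goes back to [2], and was applied to the $p$-center problem in [3] and to the $p$-dispersion problem in [12]. Projection onto the natural variables was studied for the $p$-center problem in [4].

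Landete, Peiró, and Yaman [8] compared the resulting Kuby, edge, and telescopic formulations $K,E,T$ of the CDP, and their strengthened versions $KV,EV,TV$. Let $P_F$ be the feasible set of the LP relaxation of $F$. For common bounds $\underline D\le\overline D$ chosen among the distance values, they obtained

$$\operatorname{Proj}_{m,x}P_{T}\subseteq P_{K}=\operatorname{Proj}_{m,x}P_{E},\qquad \operatorname{Proj}_{m,x}P_{TV}\subseteq P_{KV}=\operatorname{Proj}_{m,x}P_{EV},$$

where $m$ is the objective variable and $x$ is the vector of node variables. We take this to be the main theorem of [8], where it appears as Propositions 8, 9, 12, and 14 and is collected in Figure 1. The only proof we know is the original one. It derives the first inclusion by a chain of estimates on telescopic sums. It then derives the second from the first by a further chain, with nested indices and a double sum.

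We replace both chains with one fact: disjoint subsets of a plane region have total area at most that of the region. The three kinds of Kuby constraints on $m$ are the cases of no rectangle, one rectangle, and several rectangles.

Several ingredients are known. The picture is the familiar one behind lower Riemann sums and Markov's inequality. Our choice of edge variables is the one made in [8], whose proof also rests on the monotonicity of the telescopic variables. The exponential families below have the form of the star, or mixing, inequalities of [1, 5]. The closest result we know outside dispersion is in [9], where a formulation with ordered variables for chance constraints is projected onto strengthened star inequalities. In [6], mixing inequalities are identified with the polymatroid inequalities of a maximum function, and so can be separated by sorting. The area of a union of our rectangles is the Lovász extension of such a function. None of these results is used in our proofs.

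Section 2 introduces the rectangles, and Section 3 defines the formulations and proves the theorem. Section 4, which the theorem does not need, gives the exact projections and recovers further results of [8].

## 2 | GENERAL RESULTS

We assume that $0<c_i<B\le\sum_{j\in V}c_j$ for all $i$, and that the distances are symmetric and nonnegative, with distinct values $D_1<\dots<D_L$, $L\ge2$. Pairs $ij$ always have $i<j$, and $h^+=\max\{h,0\}$. Following [8], let

$$\theta_j=\max\Big\{\min_{i\in S}d_{ij}\;:\;S\subseteq V\setminus\{j\},\ c_j+\sum_{i\in S}c_i\ge B\Big\}.$$

This is a distance value, and it is at least the dispersion of any feasible selection containing $j$.

Fix two distance values $\underline D\le\overline D$. In applications they are bounds on the optimal value, but the comparison does not require this. Let $Q$ be the set of vectors $x$ satisfying

$$x\in[0,1]^n,\qquad \sum_{j\in V}c_jx_j\ge B,\qquad x_j=0\ \text{ if }\theta_j<\underline D, \tag{1}$$

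$$x_i+x_j\le1\quad\text{if }d_{ij}<\underline D. \tag{2}$$

For real $a$ and $h$, define the rectangle

$$R(a,h)=[a,\overline D)\times[0,h),$$

which is empty if $a\ge\overline D$ or $h\le0$. A vector $x$ determines one rectangle for each pair and one for each node:

$$R_{ij}=R(d_{ij},\,x_i+x_j-1),\qquad R_j=R(\theta_j,\,x_j).$$

**Proposition 1.** *Let $r\ge0$ and $\overline D=a_0\ge a_1\ge\dots\ge a_r$. If a finite union of rectangles $U$ contains $R(a_1,h_1),\dots,R(a_r,h_r)$, then*

$$\sum_{s=1}^r(a_{s-1}-a_s)h_s\le\operatorname{area}(U).$$

*Proof.* The pieces $[a_s,a_{s-1})\times[0,h_s)$ are disjoint subsets of $U$, with areas $(a_{s-1}-a_s)h_s^+$ (see Figure 1). ∎

```
 |                    ......
 |              ......111111
 |              ......111111
 |        222222222222111111
 |  ......222222222222111111
 +--------+-----------+-----+--
          a2          a1    a0
```

FIGURE 1 Two disjoint pieces, marked 1 and 2, inside a staircase $U$

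## 3 | FORMULATIONS AND THEIR COMPARISON

We state the LP relaxations of the formulations of [8], all of which maximize $m$. The argument $(\overline D,\underline D)$ is omitted from their names. The versions without improved bounds are the case $(\overline D,\underline D)=(D_L,D_1)$.

### 3.1 | Kuby formulation

The set $P_K$ consists of the points $(m,x)$ with $x\in Q$ and

$$m\le\overline D, \tag{3}$$

$$m\le\overline D-(\overline D-d_{ij})(x_i+x_j-1)\quad\text{if }d_{ij}<\overline D. \tag{4}$$

In [8], the right-hand side of (4) is written in the equivalent form $d_{ij}+(\overline D-d_{ij})(2-x_i-x_j)$. The set $P_{KV}$ is obtained by adding the node inequalities

$$m\le\overline D-\sum_{s=1}^r(\theta_{j_{s-1}}-\theta_{j_s})x_{j_s} \tag{5}$$

for all sequences of distinct nodes with $\overline D>\theta_{j_1}\ge\dots\ge\theta_{j_r}$, where $\theta_{j_0}=\overline D$. The order of tied nodes does not affect this family, because a node tied with its predecessor can be deleted without changing the inequality.

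### 3.2 | Edge formulation

The set $P_E$ consists of the points $(m,x,y)$ with $x\in Q$ that satisfy (3) and

$$(x_i+x_j-1)^+\le y_{ij}\le1\quad\text{for all pairs }ij, \tag{6}$$

$$y_{ij}=0\quad\text{if }\min\{\theta_i,\theta_j,d_{ij}\}<\underline D, \tag{7}$$

$$m\le\overline D-(\overline D-d_{ij})y_{ij}\quad\text{if }d_{ij}<\overline D. \tag{8}$$

Adding (5) gives $P_{EV}$.

**Proposition 2.** $\operatorname{Proj}_{m,x}P_E=P_K$ *and* $\operatorname{Proj}_{m,x}P_{EV}=P_{KV}$.

*Proof.* Lowering $y$ to $y^*_{ij}=(x_i+x_j-1)^+$ preserves (6)–(8), so a feasible $y$ exists exactly when $y^*$ is feasible. For $x\in Q$, the vector $y^*$ satisfies (6) and (7) by (1) and (2). At $y^*$, constraint (8) is the conjunction of (3) and (4). This gives the first equality, and also the second, since (5) does not involve $y$. ∎

Since $y^*_{ij}\le\min\{x_i,x_j\}$, the proof also covers the version of [10] that keeps the constraints $y_{ij}\le x_i$ and $y_{ij}\le x_j$.

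### 3.3 | Telescopic formulation

The set $P_T$ consists of the points $(m,x,u)$ that satisfy (1) and

$$0\le u_1\le\dots\le u_L=1, \tag{9}$$

$$u_k=0\ \text{ if }D_k<\underline D,\qquad u_k=1\ \text{ if }D_k\ge\overline D, \tag{10}$$

$$x_i+x_j-1\le u_k\quad\text{if }d_{ij}=D_k, \tag{11}$$

$$m\le D_L-\sum_{k=1}^{L-1}(D_{k+1}-D_k)u_k. \tag{12}$$

The set $P_{TV}$ is obtained by adding the node inequalities

$$x_j\le u_k\quad\text{if }\theta_j=D_k. \tag{13}$$

The constant $u_L=1$ is a notational convenience: (11) and (13) are redundant for $k=L$.

**Proposition 3.** $\operatorname{Proj}_{m,x}P_T\subseteq P_K$ *and* $\operatorname{Proj}_{m,x}P_{TV}\subseteq P_{KV}$.

*Proof.* Let $(m,x,u)\in P_T$. Constraints (10) and (11) give (2), so $x\in Q$. Consider the staircase

$$U=\bigcup_{k:\,D_k<\overline D}[D_k,D_{k+1})\times[0,u_k).$$

By (10), the terms of the sum in (12) with $D_k\ge\overline D$ add up to $D_L-\overline D$. Thus (12) reads

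$$m\le\overline D-\operatorname{area}(U). \tag{14}$$

As $u$ is nondecreasing, $U$ contains $R(D_k,h)$ whenever $h\le u_k$. Hence $U$ contains every $R_{ij}$ by (11), and every $R_j$ if (13) holds. Now combine (14) with Proposition 1. Taking no rectangle gives (3), taking $R_{ij}$ gives (4), and, under (13), taking $R_{j_1},\dots,R_{j_r}$ gives (5). ∎

Propositions 2 and 3 together are the theorem of [8].

**Theorem 1.** *Under the assumptions of Section 2, for all distance values $\underline D\le\overline D$,*

$$\operatorname{Proj}_{m,x}P_{T}\subseteq P_{K}=\operatorname{Proj}_{m,x}P_{E},\qquad \operatorname{Proj}_{m,x}P_{TV}\subseteq P_{KV}=\operatorname{Proj}_{m,x}P_{EV}.$$

Each set in the second chain is contained in its counterpart in the first, by definition. A single point shows that both inclusions in the theorem can be strict.

**Example 1.** We use the data of [8, Example 3]: $c=(10,10,10)$, $B=18$, $d_{13}=1$, $d_{12}=2$, $d_{23}=3$, and $(\overline D,\underline D)=(3,1)$. Then $\theta=(2,3,3)$. At $x=(\frac12,1,\frac34)\in Q$, the nonempty rectangles are

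$$R_{13}=[1,3)\times[0,\tfrac14),\qquad R_{12}=R_1=[2,3)\times[0,\tfrac12).$$

Both constraints (4) and the only nontrivial inequality (5) read $m\le\frac52$, so $(\frac52,x)\in P_{KV}$. However, $R_{12}\cup R_{13}$ has area $\frac34$, so (14) forces $m\le\frac94$ in $P_T$.

## 4 | EXACT PROJECTIONS AND CONSEQUENCES

The bound of Proposition 1 is attained when $U$ is the union of the available rectangles.

**Proposition 4.** *Let $W$ be the union of a finite family of rectangles $R(a,h)$. Some subfamily with $\overline D=a_0>a_1>\dots>a_r$ satisfies*

$$\sum_{s=1}^r(a_{s-1}-a_s)h_s=\operatorname{area}(W).$$

*It can be found in linear time once the family is sorted by $a$.*

*Proof.* Discard the empty rectangles and scan the values of $a$ in increasing order. For each value, keep a tallest rectangle if it is taller than all those already kept. Every rectangle passed over lies inside a kept one, so the union is unchanged. Number the kept rectangles so that $a_1>\dots>a_r$. Then $h_1>\dots>h_r$, and $W$ has height exactly $h_s$ above $[a_s,a_{s-1})$. ∎

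In [8], formulation $EV^+$ is obtained from $EV$ by adding

$$m\le\overline D-\sum_{s=1}^r(d_{e_{s-1}}-d_{e_s})y_{e_s} \tag{15}$$

for sequences of pairs with $d_{e_1}>\dots>d_{e_r}$, where $d_{e_0}=\overline D$. We make explicit that only pairs at distance less than $\overline D$ are used.

*Separation.* Apply the scan to the rectangles $R_j$, or to the rectangles $R(d_{ij},y_{ij})$. By Propositions 1 and 4, it returns an inequality (5), respectively (15), with the smallest right-hand side. After one initial sort, this takes $O(n)$, respectively $O(n^2)$, operations. It replaces the longest path computation of [8], in line with what is known for mixing inequalities [5, 6].

For $x\in Q$, let

$$\mu(x)=\max_{ij}\operatorname{area}(R_{ij}),\qquad W_{\rm pairs}=\bigcup_{ij}R_{ij},\qquad W_{\rm nodes}=\bigcup_{j}R_j.$$

**Proposition 5.** *For each formulation $F$ in Table 1,*

$$\operatorname{Proj}_{m,x}P_F=\{(m,x):x\in Q,\ m\le\overline D-\ell_F(x)\}.$$

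TABLE 1 The amount by which each relaxation lowers the bound $\overline D$ at $x$

| $F$ | $\ell_F(x)$ |
|---|---|
| $K$, $E$ | $\mu(x)$ |
| $KV$, $EV$ | $\max\{\mu(x),\operatorname{area}(W_{\rm nodes})\}$ |
| $EV^+$ | $\max\{\operatorname{area}(W_{\rm pairs}),\operatorname{area}(W_{\rm nodes})\}$ |
| $T$ | $\operatorname{area}(W_{\rm pairs})$ |
| $TV$ | $\operatorname{area}(W_{\rm pairs}\cup W_{\rm nodes})$ |

*Proof.* Constraints (3) and (4) say that $m\le\overline D-\mu(x)$. By Propositions 1 and 4, the family (5) says that $m\le\overline D-\operatorname{area}(W_{\rm nodes})$. Together with Proposition 2, this gives the first two rows.

Lowering $y$ to $y^*$ also preserves (15), and $R(d_{ij},y^*_{ij})=R_{ij}$. At $y^*$, the family (15) therefore says that $m\le\overline D-\operatorname{area}(W_{\rm pairs})$. This gives the third row.

For either of the last two rows, let $W$ be the union appearing in it. The proof of Proposition 3 shows that $x\in Q$ and $W\subseteq U$, so (14) gives one inclusion. Conversely, let $x\in Q$ and $m\le\overline D-\operatorname{area}(W)$. For $D_k<\overline D$, let $u_k$ be the height of $W$ above $D_k$, and set $u_k=1$ otherwise. These numbers are nondecreasing and lie in $[0,1]$. They satisfy (11), and also (13) in the case of $TV$. They satisfy (10) because, by (1) and (2), every rectangle starting to the left of $\underline D$ is empty. Finally, all rectangles start at distance values, so $U=W$. Hence (14) holds, and so does (12). ∎

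Comparing the rows of Table 1 locates $EV^+$, which is not among the six sets in Figure 1 of [8].

**Corollary 1.** $\operatorname{Proj}_{m,x}P_{TV}\subseteq\operatorname{Proj}_{m,x}P_{EV^+}=P_{KV}\cap\operatorname{Proj}_{m,x}P_T$.

The next corollary recovers Propositions 7 and 11 of [8] and extends them to $TV$.

**Corollary 2.** *For each of $KV$, $EV$, $EV^+$, and $TV$, the LP relaxation attains the value $\overline D$ if and only if some $x\in[0,1]^n$ satisfies*

$$\sum_{j\in V}c_jx_j\ge B,\qquad x_j=0\ \text{ if }\theta_j<\overline D,\qquad x_i+x_j\le1\ \text{ if }d_{ij}<\overline D.$$

*Otherwise, all its feasible points have $m<\overline D$.*

*Proof.* In all four cases $\ell_F(x)\ge0$, with equality exactly when every $R_j$ and every $R_{ij}$ is empty. These are the last two conditions of the system. The system implies $x\in Q$ because $\underline D\le\overline D$. ∎

*Remark* 1. Proposition 1 also proves the validity of (5) and (15) when $\overline D$ is an upper bound on the optimal value [8, Propositions 6 and 10]. Let $x$ be the incidence vector of a feasible selection with dispersion at least $m$. Let $y$ be binary, with $d_{ij}\ge m$ whenever $y_{ij}=1$. Then every $R_j$ and every $R(d_{ij},y_{ij})$ lies in $R(m,1)$, whose area is $\overline D-m$.

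*Remark* 2. For instance e01, Tables 1 and 3 of [8] report 829.7 for both $\overline D$ and the LP bound of $KV$, but 801.8 for the LP bound of $TV$. Several other instances show the same pattern. By Corollary 2, such figures cannot all be exact for the formulations as defined with a common $\overline D$. We have not repeated those experiments, and the theorem does not depend on them.

## 5 | CONCLUDING REMARKS

The comparison of the Kuby, edge, and telescopic relaxations needs two observations: the edge variables can be set to their least values, and the rectangles behind each Kuby constraint can be packed into the telescopic staircase. The same picture explains the difference in strength. Formulation $K$ subtracts from $\overline D$ the area of the largest pair rectangle, whereas $T$ subtracts the area of their union.

The proofs of Theorem 1 and Proposition 5 use neither the form of the demand constraint nor the formula for $\theta_j$, beyond its being a distance value. They therefore remain valid under any other linear constraints on $x$ that all the formulations share. We have not treated the additional subset inequalities of [8, Proposition 15]. They are not part of the comparison theorem, and describing their projection would be a natural next step.
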